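\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Ht}{\widetilde H}
\newcommand{\cL}{\mathcal L}
\newcommand{\be}{\mathbf e}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title[The threefold way for random quaternion matrices]{On the threefold way for large dimensional random quaternion matrices}
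\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semicircular law holds for quaternion self-dual Hermitian Wigner matrices however the variance of an entry is shared among its four real components. We determine when the local eigenvalue statistics of such a matrix are those of the GSE, the GUE or the GOE. The entries are independent and centered, have uniformly bounded moments of all orders, and have variance one off the diagonal. The covariance of their components is otherwise arbitrary: it may be degenerate and may vary from entry to entry. Let $\ga_1\le\ga_2\le\ga_3$ be the smallest eigenvalues of an explicit $3n\times3n$ matrix built from these covariances. At every fixed nonzero energy in the bulk, the rescaled eigenvalue process converges to $\Sine_4$ if and only if $n\ga_1\to\infty$, to $\Sine_2$ if and only if $n\ga_1\to0$ and $n\ga_2\to\infty$, and to $\Sine_1$ if and only if $n\ga_3\to0$. A special case is a necessary and sufficient condition for a complex Wigner matrix to have GUE statistics. The main tool is a lemma on products of two resolvents at the scale of the eigenvalue spacing.
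\end{abstract}

\maketitle

\section{Introduction and main results}

Let $X=(x_{jk})$ be an $n\times n$ Hermitian matrix whose entries on and above the diagonal are independent and centered, with $\E|x_{jk}|^2=1$ for $j\ne k$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H=(h_{jk})=n^{-1/2}X$. Under mild conditions their empirical distribution tends to the semicircular law, whose density at $E\in(-2,2)$ is $\kappa/\pi$ with $\kappa=\sqrt{1-E^2/4}$. The local statistics at $E$ are described by the point process
\[
\Xi_n=\sum_{l=1}^n\delta_{\nu_l},\qquad \nu_l=\kappa n(\lambda_l-E).
\]
For the Gaussian orthogonal, unitary and symplectic ensembles (GOE, GUE, GSE), $\Xi_n$ tends to the process $\Sine_\beta$ of intensity $1/\pi$, with $\beta=1,2,4$ respectively. These are the three classes of Dyson's threefold way \cite{Dy}.

Yin, Bai and Hu \cite{YBH} proved the semicircular law for quaternion entries under Lindeberg's condition, as a first step toward freeing the results known for the GSE from the Gaussian assumption. They treated the extreme eigenvalues in \cite{YBH2}. Their theorem prescribes only the total variance of an entry. This is possible because of their key lemma, by which the diagonal $2\times2$ blocks of the resolvent are scalar. Their model therefore contains the real and complex Wigner matrices. It also contains matrices such as $x_{jk}=\pm u_{jk}$, with independent signs and arbitrary deterministic unit quaternions $u_{jk}$. For this model, the universality problem includes deciding which of the three classes, if any, a matrix belongs to.

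The classical universality theorems \cite{ESY,ESYY,TV,BEYY} fix the class in advance. They compare $H$ with a matrix that has a component from the corresponding Gaussian ensemble. This needs the covariance of an entry to be nondegenerate, which fails in the example above. Transitions between classes have been studied for special covariances. Pandey and Mehta \cite{PM} solved the Gaussian interpolation between the GOE and the GUE. Eisley and Zhang \cite{EZ} proved gap universality for the sum of a real Wigner matrix and $an^{-1/2}$ times an independent complex one. He \cite{He} located the transition of mesoscopic linear statistics when $\E x_{jk}^2$ is constant. As far as we know, no criterion was available for arbitrary covariances, even for complex entries. In this paper we give one that is necessary and sufficient.

We first introduce some notation. A quaternion is a real linear combination of
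\[
\be_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\be_1=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\quad
\be_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
\be_3=\begin{pmatrix}0&i\\i&0\end{pmatrix},
\]
and it is \emph{pure} if the coefficient of $\be_0$ vanishes. For a complex $2\times2$ matrix $a$ put $\tau(a)=\frac12\operatorname{tr}a$ and $|a|^2=\tau(a^*a)$. A quaternion Hermitian matrix is thus a $2n\times2n$ complex Hermitian matrix. Its eigenvalues occur in equal pairs, and $\lambda_1,\dots,\lambda_n$ lists one from each pair.

\begin{definition}
A \emph{field} is a sequence $q=(q_1,\dots,q_n)$ of complex $2\times2$ matrices, identified with a block diagonal matrix. It is \emph{pure} if every $q_j$ is a pure quaternion. Put
\[
\la\psi,q\ra=\frac1n\sum_j\tau(\psi_j^*q_j),\qquad \|q\|^2=\la q,q\ra,\qquad\|q\|_\infty=\max_j|q_j|,
\]
and define the operator $S$ on fields by
\[
(Sq)_j=\frac1n\Big(q_j+\sum_{k\ne j}\E\,x_{jk}q_kx_{jk}^*\Big).
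\]
We denote by $\ga_1\le\dots\le\ga_{3n}$ the eigenvalues of $I-S$ on the real space of pure fields.
\end{definition}

The operator $S$ is self-adjoint and contracts both norms, so $0\le\ga_\mu\le2$. For pure $q$,
\begin{equation}\label{form}
\la q,(I-S)q\ra=\frac1{2n^2}\sum_{j\ne k}\E|q_jx_{jk}-x_{jk}q_k|^2 .
\end{equation}
Thus a small $\ga_\mu$ corresponds to a pure field that almost commutes with $H$.

\begin{theorem}\label{main}
For each $n$ let $X=(x_{jk})$ be a quaternion self-dual Hermitian matrix whose entries on and above the diagonal are independent and satisfy:
\begin{itemize}
\item[(i)] $\E x_{jk}=0$ for all $j\le k$;
\item[(ii)] $\E|x_{jk}|^2=1$ for all $j<k$;
\item[(iii)] $\sup_{n,j,k}\E|x_{jk}|^p<\infty$ for every $p$.
\end{itemize}
Fix $E\in(-2,2)$. If $E=0$, assume also that $\limsup_n\ga_{3n}<2$. Then, for convergence in distribution in the vague topology,
\begin{align*}
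\Xi_n\to\Sine_4&\iff n\ga_1\to\infty,\\
\Xi_n\to\Sine_2&\iff n\ga_1\to0\ \text{ and }\ n\ga_2\to\infty,\\
\Xi_n\to\Sine_1&\iff n\ga_3\to0 .
\end{align*}
\end{theorem}

\begin{corollary}\label{cor}
Assume {\rm(i)--(iii)} and $0<|E|<2$.
\begin{enumerate}
\item Suppose that the four components of each off-diagonal entry are uncorrelated, with variances depending only on $n$. Let $v_1\ge v_2\ge v_3$ be the variances of the three imaginary components. Then $\Xi_n\to\Sine_4$ if and only if $nv_2\to\infty$; $\Xi_n\to\Sine_2$ if and only if $nv_2\to0$ and $nv_1\to\infty$; and $\Xi_n\to\Sine_1$ if and only if $nv_1\to0$.
\item Suppose that the entries are complex numbers. Let $\Sigma$ be the Hermitian matrix with $\Sigma_{jj}=1$ and $\Sigma_{jk}=\E x_{jk}^2$ for $j\ne k$. Then $\Xi_n\to\Sine_2$ if and only if $n-\lambda_{\max}(\Sigma)\to\infty$, and $\Xi_n\to\Sine_1$ if and only if $n-\lambda_{\max}(\Sigma)\to0$.
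\end{enumerate}
\end{corollary}

\begin{remark}
Some restriction at $E=0$ is needed. If $x_{jk}=\pm\be_1$ and $x_{jj}=0$, then $\ga_1=0$ and $\ga_2\to1$. But the spectrum is symmetric about $0$, so the limit there cannot be $\Sine_2$. We also note that (iii) is stronger than the Lindeberg condition of \cite{YBH}, and that we do not identify the intermediate limits that arise when some $n\ga_\mu$ is of order one.
\end{remark}

\begin{remark}
We identify limits through the theorem of Bourgade and Huang \cite{BH} that the loop equations characterize $\Sine_\beta$. For our matrices these equations do not close: each eigenfield $\phi$ of $S$ contributes a term $\Tr\phi^*G\phi G'$, where $G,G'$ are resolvents. The splitting into one scalar and three pure directions is the singlet and triplet decomposition familiar in physics \cite{HLN}. Closing the loop equations by an estimate on eigenvector overlaps is also the strategy of \cite{Poly}, and overlap bounds for identically distributed entries go back to \cite{CES1}.

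The new ingredient is Lemma \ref{tool}. It implies that the term of $\phi$ disappears when $n\ga\to\infty$, however slowly, and equals the scalar term when $n\ga\to0$. Hence $4/\beta$ is one plus the number of nearly commuting pure fields. The proof uses the method of characteristics, as in \cite{SW,CES2}. To reach the exact threshold it must avoid losing any factor $n^\varepsilon$ or $\log n$.
\end{remark}

Section 2 establishes the main tool. Theorem \ref{main} and Corollary \ref{cor} are proved in Section 3. The local semicircular law for the present model and other auxiliary lemmas are in Section 4.

\section{The main tool}

\subsection{Notation and statement}

We write $Z=O_*(Z')$ if $|Z|\le\zeta Z'$ for a random variable $\zeta$ each of whose moments is bounded uniformly in $n$ and in all running parameters. Such bounds may be multiplied, and averaged with deterministic weights.

For an $n\times n$ array $A$ of $2\times2$ blocks, put $\Tr A=\sum_j\tau(A_{jj})$ and $\|A\|_2^2=\Tr A^*A$. Let $\diag A$ be the field of its diagonal blocks. For a resolvent $G$ we write $m_n=n^{-1}\Tr G$, $G^+=G$ and $G^-=G^*$.

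The map $a^\sharp=2\tau(a)-a$ is complex linear, reverses products, and agrees with $a^*$ on quaternions. For real $f$ the matrix $f(H)$ is quaternion Hermitian. By linearity,
\begin{equation}\label{dual}
f(H)_{kj}=f(H)_{jk}^\sharp\qquad\text{for every }f:\mathbb R\to\mathbb C .
\end{equation}
In particular the diagonal blocks of $f(H)$ are scalar. For the resolvent this is the lemma of \cite{YBH}.

Let $\Ht=(\tilde h_{jk})$ be an independent copy of $H$, and let $\Et$ be the expectation over $\Ht$. Then
\begin{equation}\label{cov}
\Et\,\Ht A\Ht=S[\diag A]+R[A],
\end{equation}
where $R[A]_{jk}=\Et\,\tilde h_{jk}A_{kj}\tilde h_{jk}$ for $j\ne k$ and $R[A]_{jj}=n^{-1}(\E x_{jj}^2-1)A_{jj}$. Moreover
\begin{equation}\label{cov2}
\|R[A]\|_2\le Cn^{-1}\|A\|_2,\qquad \Et|\Tr A\Ht|^2\le Cn^{-1}\|A\|_2^2 .
\end{equation}

On scalar fields, $S$ is the average $y\mapsto\bar y=n^{-1}\sum_jy_j$. A bar over a scalar field will always denote this average. The coordinates of $Sq$ are $\tau(\be_\alpha^*(Sq)_j)=\la\psi^{j\alpha},q\ra$ for deterministic fields with $\|\psi^{j\alpha}\|_\infty\le1$, so that
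\begin{equation}\label{coord}
\|Sq\|^2=\frac1n\sum_{j,\alpha}|\la\psi^{j\alpha},q\ra|^2 .
\end{equation}
Let $\phi_\mu$ be orthonormal pure eigenfields, $S\phi_\mu=r_\mu\phi_\mu$, $r_\mu=1-\ga_\mu$. Each block of $S$ has norm at most $1/n$, whence
\begin{equation}\label{modes}
\sum_\mu r_\mu^2\le3,\qquad |r_\mu|\,\|\phi_\mu\|_\infty\le1 .
\end{equation}
In particular $\ga_4\ge1-\sqrt3/2$.

\begin{lemma}\label{tool}
Assume the hypotheses of Theorem \ref{main}. For each $n$ let $\phi$ be one of the $\phi_\mu$, with $S\phi=r\phi$, $\ga=1-r$ and $|r|\ge r_0>0$. Fix $N\ge1$ and put $\eta=N/n$, $z=E+i\eta$, $G=(H-z)^{-1}$. Let $m$ solve $1+zm+m^2=0$ with $\Im m>0$.
\begin{itemize}
\item[(a)] If $n\ga\to\infty$, then for every $p$,
\[
\limsup_{n\to\infty}\PP\big(\eta^4\|G\phi G\|_2^2>CN^{-1/4}\big)\le C_pN^{-p}.
\]
\item[(b)] Suppose $n\ga\to\Lambda<\infty$. Let $b=\Lambda$ if $\Lambda>0$, and let $b\in(0,1]$ be arbitrary if $\Lambda=0$. Put $g^\pm=\frac12(\eta/\Im m)^2\Tr[G,\phi][G^\pm,\phi]$. Then for every $p$,
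\[
\limsup_{n\to\infty}\PP\big(|g^--n\ga|+|g^+|>CbN^{-1/8}\big)\le C_pN^{-p}.
\]
\end{itemize}
The constants do not depend on $N$, nor on $b$ when $\Lambda=0$.
\end{lemma}

\subsection{Proof of Lemma \ref{tool}}

The proof takes six steps. Throughout, $n$ is large in terms of $N$ and $b$. Constants, including those in $O_*$, have the uniformity stated in the lemma unless subscripts indicate otherwise.

\medskip
\textbf{Step 1: The interpolation.} For $0\le t\le1$ put $H_t=\sqrt t\,H$ and
\begin{gather*}
z_t=-m^{-1}-tm,\qquad \si=\si_-=|m|^{-2}-t,\qquad\si_+=m^{-2}-t,\\
d_\pm=\si_\pm+t\ga,\qquad M=n\si .
\end{gather*}
Then $z_1=z$ and $\Im z_t=\si\Im m$. Since $|m|<1$ and $\Im m\to\kappa$, we have $N\le M\le2n$, and $M\asymp N$ at $t=1$. Also $d_\pm'=-r$, where the prime denotes $d/dt$, and
\begin{equation}\label{dplus}
|\si_\pm|,|d_\pm|\ge\si,\qquad d_-\asymp\si+\ga,\qquad|\si_+|,|d_+|\ge c .
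\end{equation}
For $E\ne0$ the last bound holds because $\Im m^{-2}\to E\kappa$. For $E=0$ it follows from $m^{-2}<-1$ and the extra hypothesis, which is used only here.

From now on $G=(H_t-z_t)^{-1}$; at $t=0$ it equals $m$. Let $D$ denote differentiation in the matrix variable. For a function $f(t,H_t)$ put
\[
\cL f=\si\big(\partial_tf+\tfrac12\Et D^2f[\Ht,\Ht]\big),\qquad\Gamma(f)=\si\,\Et\|Df[\Ht]\|^2 .
\]
By \eqref{cov},
\begin{equation}\label{LG}
\cL G^\pm=\si G^\pm\Theta^\pm G^\pm,\qquad\Theta^+=\Theta=m_n-m+R[G],\qquad\Theta^-=\Theta^* .
\end{equation}
For either sign, which we often omit, define
\[
Kq=\diag(GqG^\pm),\qquad T_0=GG^\pm,\qquad Y=\diag T_0,\qquad y=Y-1/\si_\pm .
\]
The fields $Y,y$ are scalar. We have $GG^*=\Im G/\Im z_t$, and $G^2$ is the derivative of $G$ in the spectral parameter. Hence Lemmas \ref{entry} and \ref{aver} and Cauchy's formula give, for $j\ne k$,
\begin{equation}\label{LL}
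|G_{jk}|+\si|(T_0)_{jk}|+\si|y_j|=O_*(M^{-1/2}),\qquad|m_n-m|+\si|\bar y|=O_*(M^{-1}).
\end{equation}
Consequently, if $A$ is a product of $\ell\ge1$ factors $G^\pm$ and of bounded fields, then
\begin{equation}\label{prod}
\begin{gathered}
\|A\|_{\rm op}\le C\si^{-\ell},\qquad A_{jk}=O_*(\si^{1-\ell}),\qquad\|A\|_2=O_*(\si^{-\ell}M^{1/2}),\\
\|\Theta^\pm A\|_2+\|A\Theta^\pm\|_2=O_*(\si^{-\ell}M^{-1/2}).
\end{gathered}
\end{equation}
Put $\|q\|_Y^2=n^{-1}\sum_j\si Y^-_j|q_j|^2$. Since $Y^-$ is scalar, this equals $(\si/n)\|qG^\pm\|_2^2$ and $(\si/n)\|G^\pm q\|_2^2$. By \eqref{LL}, the indicator of $\si Y_j^->1+M^{-1/4}$ is $O_*(M^{-10})$. Therefore, for all fields, random or not,
\begin{equation}\label{Ynorm}
\si|\la\psi,Kq\ra|\le\|\psi\|_Y\|q\|_Y,\qquad
\|q\|_Y^2\le(1+M^{-1/4})\|q\|^2+O_*(M^{-10})\|q\|_\infty^2 .
\end{equation}

Next we measure the failure of $\phi$ to commute. Put
\[
Q^\pm=[G^\pm,\phi],\quad Q=Q^+,\quad\delta=\si M^{-1/2}\|Q\|_2,\quad\vartheta=S(y\phi)-\bar y\phi,
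\]
and $\ga_{jk}=\E|\phi_jx_{jk}-x_{jk}\phi_k|^2$. Since $\phi^*=-\phi$, we have $Q^-=Q^*$. By \eqref{modes} and \eqref{form}, $\ga_{jk}\le C$ and $\sum\ga_{jk}=2n^2\ga$. With $h=\tilde h_{jk}$ and $h'=h\phi_k-\phi_jh$, for $j\ne k$,
\[
[\Theta,\phi]_{jk}=\Et\,(hQ_{kj}h+hG_{kj}h'+h'G_{kj}h),\qquad
(R[\phi T_0]-\phi R[T_0])_{jk}=\Et\,h'(T_0)_{kj}h .
\]
The diagonal blocks of both matrices vanish. Also $|\vartheta_j|\le n^{-1}\sum_k|y_k|\ga_{jk}^{1/2}$. So \eqref{LL} gives
\begin{equation}\label{comm}
\begin{gathered}
\|[\Theta,\phi]\|_2=O_*\big((\delta+\sqrt\ga)M^{-1/2}\big),\\
\|R[\phi T_0]-\phi R[T_0]\|_2+\|\vartheta\|_Y=O_*\big(\si^{-1}\sqrt{\ga/M}\big).
\end{gathered}
\end{equation}
Finally, the fields $v=\diag(QG^\pm)=K\phi-Y\phi$ and $\hat v=\diag(Q^\pm G)$ satisfy
\begin{equation}\label{vbound}
|\la q,v\ra|+|\la q,\hat v\ra|\le2\si^{-1}\delta\|q\|_Y .
\end{equation}

\medskip
\textbf{Step 2: A stability criterion.} Let $U(t,H_t)$ be smooth with values in a Euclidean space, and $U=0$ at $t=0$. Suppose that on the event $\|U\|\le1$,
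\begin{equation}\label{hyp}
\Re\la U,\cL U\ra\le O_*(\varepsilon_t),\qquad\Gamma(U)=O_*(\varepsilon_t),
\end{equation}
where $\varepsilon_t$ is deterministic and $\limsup_n\int_0^1\varepsilon_t\,dt/\si\le\varepsilon$.

Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,\frac12]$ and constant on $[1,\infty)$. For an integer $p\ge3$ put $\Phi=\chi(\|U\|^2)^p$. By Lemma \ref{ibp}(1) with $\Psi=D\Phi$,
\[
\frac d{dt}\E\Phi=\si^{-1}\E\cL\Phi+O(\rho_t),
\]
where $\rho_t$ is the remainder defined there. The chain rule and \eqref{hyp} give $\cL\Phi\le\Phi^{1-1/p}O_*(\varepsilon_t)$. By H\"older's inequality,
\[
\sup_t\E\Phi\le C_p(\varepsilon+o(1))\big(\sup_t\E\Phi\big)^{1-1/p}+C\int_0^1\rho_t\,dt .
\]
Therefore
\begin{equation}\label{crit}
\int_0^1\rho_t\,dt\to0\quad\Longrightarrow\quad\limsup_{n\to\infty}\PP(\|U(1,H)\|\ge1)\le C_p\varepsilon^p .
\end{equation}

In both applications, the coordinates of $U$ are deterministic terms plus traces $\si^2\Tr\psi G\psi'G^\pm$ with bounded fields $\psi,\psi'$, multiplied by weights of size at most $\omega=\omega(t)$. The norm is a mean square as in \eqref{coord}. We have
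\[
|D^3\Phi|\le C_p\big(\|D^3U\|+\|D^2U\|\|DU\|+\|DU\|^3\big),
\]
and each term contains a derivative of odd order. Lemma \ref{ibp}(2) thus yields
\begin{equation}\label{rho}
\rho_t\le C_p(\omega+\omega^3)\,n^{1/2}M^{-1/2}\le C_p(\omega+\omega^3)(1-t)^{-1/2}.
\end{equation}
When $\omega$ is bounded uniformly in $n$ and $t$, it therefore suffices to check that $\rho_t\to0$ for each fixed $t<1$.

\medskip
\textbf{Step 3: A linear equation for $K\phi$.} We use one of two choices:
\[
a=\si_\pm/d_\pm,\quad w=K\phi-aY\phi;\qquad\text{or}\qquad a=0,\quad w=K\phi-\phi/d_\pm .
\]
In both cases $w=0$ at $t=0$. In the first we subtract the random field $aY\phi$ in place of its deterministic approximation, which removes a logarithmic divergence. Put
\[
T=G\phi G^\pm-a\phi T_0,\qquad F=n\si^2Sw,\qquad\xi=\si^2M^{-1/2}\|T\|_2,
\]
and $\mathfrak e=\xi+|a|(\delta+\sqrt{\ga M})$. We claim that
\begin{equation}\label{F}
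\begin{aligned}
\Re\la F,\cL F\ra&\le\Big(\Re\frac{\si r}{d_\pm}-1+M^{-1/4}\Big)\|F\|^2+O_*(\mathfrak e)\|F\|+O_*(M^{-10})\|F\|_\infty^2,\\
\Gamma(F)&=O_*(\mathfrak e^2).
\end{aligned}
\end{equation}

From \eqref{cov} and \eqref{LG},
\begin{align*}
\si^{-1}\cL T&=G\,S[K\phi]\,G^\pm-(a\bar Y+a')\phi T_0+\mathcal E,\\
\mathcal E&=G\Theta T+T\Theta^\pm G^\pm+GR[T]G^\pm+a\big(Q\Theta T_0+QR[T_0]G^\pm\big)\\
&\qquad+a\big(G[\Theta,\phi]T_0+G(R[\phi T_0]-\phi R[T_0])G^\pm\big),\\
DT[\Ht]&=-G\Ht T-T\Ht G^\pm-aQ\Ht T_0-aG[\Ht,\phi]T_0 .
\end{align*}
Let $\psi$ be a bounded deterministic field. We use the Cauchy--Schwarz inequality with \eqref{cov2}, \eqref{prod} and \eqref{comm}. The first three terms of $\mathcal E$ contribute $O_*(\xi)$ to $\si^3\Tr\psi^*\mathcal E$, the next two contribute $O_*(|a|\delta)$, and the last two contribute $O_*(|a|(\delta+\sqrt\ga))$. Likewise,
\begin{align*}
\Gamma(\si^2\Tr\psi^*T)&\le\frac{C\si^5}n\Big(\si^{-2}\|T\|_2^2+|a|^2\si^{-4}\|Q\|_2^2+|a|^2\sum_{j,k}\ga_{jk}|(T_0\psi^*G)_{kj}|^2\Big)\\
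&=O_*(\mathfrak e^2).
\end{align*}
By \eqref{coord} this proves the bound on $\Gamma(F)$.

For $a=\si_\pm/d_\pm$ we have $a\bar Y+a'=a\bar y+ar/d_\pm$ and $S(Y\phi)=(\bar y+r/\si_\pm)\phi+\vartheta$. Substituting $K\phi=w+aY\phi$ gives
\[
\si^{-1}\cL w=KSw+\frac r{d_\pm}w+a(K\vartheta+\bar yv)+\diag\mathcal E .
\]
The same identity holds for the choice $a=0$, because $(1/d_\pm)'=r/d_\pm^2$. By \eqref{LL} and \eqref{Ynorm}--\eqref{vbound},
\[
n\si^3\la\psi,K\vartheta+\bar yv\ra=O_*(\sqrt{\ga M}+\delta).
\]
Using \eqref{coord} again, we obtain
\[
\cL F=-2F+\si SKF+\frac{\si r}{d_\pm}F+O_*(\mathfrak e).
\]
Now $\si|\la F,SKF\ra|\le\|SF\|_Y\|F\|_Y$, so \eqref{Ynorm} gives \eqref{F}. Note also the crude bound $\|F\|_\infty=O_*(M)$, valid whenever $a$ is bounded.

\medskip
\textbf{Step 4: Proof of (a).} For the sign $-$ we take the first choice of Step 3, and for the sign $+$ the second. In this step $a$ always means $\si/d_-$. Thus $a\asymp\min(1,\si/\ga)$ and $0\le1-a\le\ga/\si$.

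Put $B=(\|F^-\|+\|F^+\|)/M$. Since $\la\phi,w\ra=\la\phi,Sw\ra/r$, we have $\si|\la\phi,w^\pm\ra|\le CB$. Expanding $\|Q\|_2^2$ gives
\[
\delta^2=2\si\big((1-a)\la\phi,Y^-\phi\ra-\Re\la\phi,w^-\ra\big)\le O_*(1-a)+CB .
\]
Next, $\|G\phi G\|_2^2=\|G\phi G^*\|_2^2=(\Im z_t)^{-2}\Tr\phi^*(\Im G)\phi(\Im G)$. By \eqref{dplus} and $\si\le Ca$,
\begin{equation}\label{xiplus}
(\xi^+)^2\le C\si\big(|\la\phi,K^-\phi\ra|+|\la\phi,K^+\phi\ra|\big)\le O_*(a)+CB .
\end{equation}
The matrix $T^-$ equals both $G\phi G^*-a\phi T_0$ and $QG^*+(1-a)\phi T_0$. So $\xi^-$ is at most $\xi^++O_*(a)$, and also at most $C\delta+O_*(1-a)$. Hence
\[
\mathfrak e^-=O_*\big(\min(a,1-a)^{1/2}+a\sqrt{\ga M}+B^{1/2}\big),\qquad\mathfrak e^+=O_*\big(a^{1/2}+B^{1/2}\big).
\]

We apply Step 2 to
\[
U=(\omega_-F^-,\omega_+F^+),\qquad\omega_-=N(n\ga a)^{-3/4},\qquad\omega_+=N|d_+|M^{-3/4}.
\]
We have
\[
\frac{\si\omega_-'}{\omega_-}=\frac34\Big(1-\frac{\si r}{d_-}\Big),\qquad\frac{\si\omega_+'}{\omega_+}=\frac34-\Re\frac{\si r}{d_+}.
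\]
In both cases, the sum with the rate $\Re(\si r/d_\pm)-1$ of \eqref{F} is nonpositive. Since $n\ga a\asymp\min(n\ga,M)$, both weights are at most $CN^{1/4}$, and $\|U\|\le1$ implies $B\le CN^{-1}M^{-1/4}$. On this event, considering $M\le n\ga$ and $M\ge n\ga$ separately, we get $\omega_\pm\mathfrak e^\pm=O_*(\hat\varepsilon_t)$ with
\[
\hat\varepsilon_t=N(n\ga)^{-1/4}(M^{-1/2}+\si^{1/2})+N^{-1/4}M^{-1/8}.
\]
So \eqref{hyp} holds with $\varepsilon_t=M^{-1/4}+\hat\varepsilon_t+\hat\varepsilon_t^2$. Since $dt/\si=-dM/M$ and $n\ga\to\infty$, we may take $\varepsilon=CN^{-1/4}$. For fixed $t<1$ both weights tend to zero, so $\int\rho_t\,dt\to0$ by \eqref{rho}.

At $t=1$ we have $a\to0$ and $M\asymp N$. On the event $\|U\|\le1$, \eqref{xiplus} gives
\[
\eta^4\|G\phi G\|_2^2\le M(\xi^+)^2\le O_*(Na)+CN^{-1/4}.
\]
Now \eqref{crit} proves (a).

\medskip
\textbf{Step 5: The equation for $g^\pm$.} Suppose now that $n\ga$ is bounded, and take $a=\si_\pm/d_\pm$ for both signs. Then $|1-a|\le\ga/\si=n\ga/M$. For all $t$ put
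\[
g^\pm=\tfrac12\si^2\Tr QQ^\pm=-n\si^2\la\phi,v^\pm\ra,\qquad g=g^-=\tfrac12M\delta^2\ge|g^+| .
\]
We have $T=QG^\pm+(1-a)\phi T_0$ and $w=v+(1-a)Y\phi$. With \eqref{vbound}, these give
\begin{equation}\label{light}
\begin{gathered}
\mathfrak e=O_*\big(\sqrt{g/M}+n\ga/M+\sqrt{n\ga\si}\big),\\
\|F-n\si^2Sv\|_\infty=O_*(n\ga),\qquad\|n\si^2Sv\|_\infty=O_*(\sqrt{Mg}).
\end{gathered}
\end{equation}
We claim that
\begin{equation}\label{g}
\begin{aligned}
\cL g^\pm&=2\Big(\frac\si{\si_\pm}-1\Big)g^\pm+\frac{n\ga\si^3}{\si_\pm^2}
+O_*\Big(\frac{g+n\ga+\sqrt g\,\|F^\pm\|}{\sqrt M}+\frac{1+g}{\sqrt n}\Big),\\
\Gamma(g^\pm)&=O_*\big(g^2/M+g/\sqrt n\big).
\end{aligned}
\end{equation}
For any matrix $V$,
\begin{equation}\label{DQ}
[GVG,\phi]=QVG+GVQ+G[V,\phi]G .
\end{equation}
This equals $\si^{-1}\cL Q$ for $V=\Theta$, and $-DQ[\Ht]$ for $V=\Ht$. In $\cL g^\pm$, the factor $\si^2$ contributes $-2g^\pm$. By \eqref{prod} and \eqref{comm}, the terms with $\cL Q$ or $\cL Q^\pm$ contribute $O_*(gM^{-1/2}+\sqrt{\ga g})$. There remains
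\[
\tfrac12\si^3\,\Et\Tr[G\Ht G,\phi][G^\pm\Ht G^\pm,\phi],
\]
which we split into an $S$-part and an $R$-part by \eqref{cov}.

In the $R$-part, both copies of $\Ht$ are replaced by the same matrix $V$ with a single nonzero block, and the position of this block is summed. Expand both commutators by \eqref{DQ}. A term without $[V,\phi]$ is at most
\[
C\si^3n^{-1}\|Q\|_2^2(\si^{-2}+\|T_0\|_2)=O_*(gM^{-1/2}).
\]
By \eqref{LL}, $\sum\ga_{jk}|(T_0)_{kj}|^2=O_*(\ga M\si^{-4})$. So a term with one factor $[V,\phi]$ is $O_*(\sqrt{\ga g/M})$, and the term with two is $O_*(\ga)$.

The $S$-part equals $n\si^3(\bar Y\la\phi,Y\phi\ra-\la\phi,KSK\phi\ra)$. The operator $S$ is symmetric for the bilinear form $(\psi,q)=-n^{-1}\Tr\psi q$. We have
\[
\la\phi,Kq\ra=(Y\phi+\hat v,q),\qquad(\phi,v)=(\phi,\hat v)=-g^\pm/(n\si^2).
\]
Put $\hat\vartheta=S(Y\phi)-\bar Y\phi=\vartheta-\ga\phi/\si_\pm$. The computation that gives \eqref{form} shows that the $S$-part is
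\[
\frac{\si^3}{2n}\sum_{j,k}\ga_{jk}Y_jY_k+2\si\bar Yg^\pm-n\si^3(\hat\vartheta,v+\hat v)-n\si^3(\hat v,Sv).
\]
By \eqref{LL}, the first two terms equal $n\ga\si^3/\si_\pm^2+2\si g^\pm/\si_\pm+O_*((n\ga+g)M^{-1/2})$. By \eqref{comm} and \eqref{vbound}, the third is $O_*(\sqrt g(\sqrt\ga+\ga\sqrt M))=O_*(\sqrt{g/n})$. By \eqref{vbound}, \eqref{Ynorm} and \eqref{light}, the fourth is at most
\[
C\sqrt{g/M}\,\|n\si^2Sv\|_Y=O_*\big(\sqrt{g/M}\,(\|F\|+n\ga+\sqrt g)\big).
\]
This proves the first line of \eqref{g}.

For the second line, the first two terms of \eqref{DQ} contribute at most $C\si^3n^{-1}\|Q\|_2^4\le Cg^2/M$. The last contributes at most
\[
C\si^5n^{-1}\sum_{j,k}\ga_{jk}|(GQ^\pm G)_{kj}|^2 .
\]
This is at most $Cg/M$, because $\ga_{jk}\le C$. It is also $O_*(g\ga M)$, because $|(GQ^\pm G)_{kj}|^2\le C\|Q\|_2^2Y_j^-Y_k^-$. Hence it is $O_*(g\sqrt\ga)$, and \eqref{g} follows.

\medskip
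\textbf{Step 6: Proof of (b).} We may assume $n\ga\le2b$. Apply Step 2 to
\[
U=\Big(\frac{F^-}{N^{1/8}\sqrt b},\ \frac{F^+}{N^{1/8}\sqrt b},\ \frac{N^{1/8}}b(g^--tn\ga),\ \frac{N^{9/8}}{bM}\,g^+\Big).
\]
If $\|U\|\le1$, then $g\le3b$ and $\|F^\pm\|\le N^{1/8}\sqrt b$. By \eqref{light} we then have $\mathfrak e=O_*(\sqrt b\,(M^{-1/2}+\si^{1/2}))$ and $\|F\|_\infty=O_*(\sqrt{bM})$.

For the first two components, the rate in \eqref{F} is at most $M^{-1/4}$ by \eqref{dplus}. For the third, $\cL(tn\ga)=n\ga\si$ cancels the main term of \eqref{g}. For the fourth, the main terms of \eqref{g} are $-2g^++O(b\si)$, and the weight $1/M$ only changes the rate $-2$ to $-1$. Hence \eqref{hyp} holds with
\[
\varepsilon_t=M^{-1/4}+N^{1/4}M^{-1/2}+N^{-1/8}\si^{1/2}+C_{N,b}\,n^{-1/2},
\]
and we may take $\varepsilon=CN^{-1/8}$. So (b) follows from \eqref{crit} once we show that $\rho_t\to0$ for fixed $t<1$.

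For such $t$, the operator norm of $G$ is bounded and $1-a=O(1/n)$. Apart from deterministic terms and terms with coefficient $O(1/n)$, which are covered by \eqref{rho}, each coordinate of $U$ is a bounded multiple of a trace $\Tr\psi^*QG^\pm$. Now $Q=-G[H_t,\phi]G$ and $\E\|[H,\phi]\|_2^2=2n\ga=O(1)$. Call a block of a product of $Q$ with resolvents and bounded fields a $Q$-block. Averaging over the indices and the randomness, we have the following mean squares, in the notation of Lemma \ref{ibp}:
\begin{itemize}
\item $O(n^{-2})$ for an off-diagonal $Q$-block;
\item $O(n^{-1})$ for a diagonal $Q$-block, for the commutators $[X^{jk},\phi]$ and $[\widetilde X^{jk},\phi]$, and for an off-diagonal block of a product of resolvents and bounded fields.
\end{itemize}
By \eqref{DQ}, every term in a derivative of the trace contains a $Q$-block or a commutator. For $j\ne k$, every term in a derivative of odd order also contains an off-diagonal block. All blocks are bounded, $\psi$ occurs in only one of them, and the entries of $X$ and $\widetilde X$ are at most $n^\epsilon$ outside an event of superpolynomially small probability.

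Passing from $H_t$ to the matrices $A'$ of Lemma \ref{ibp} changes an ordinary block by $O_*(n^{-1/2})$. By \eqref{DQ}, it changes a $Q$-block by $O_*(n^{-1/2})$ times a sum of $Q$-blocks and commutators. So the mean square bounds persist up to a factor $n^{C\epsilon}$. By the Cauchy--Schwarz inequality, the odd derivatives of $U$ have mean $O(n^{-1+C\epsilon})$. Thus $\rho_t=O(n^{-1/2+C\epsilon})$ for every $\epsilon>0$. This completes the proof of Lemma \ref{tool}. \qed

\section{Proof of Theorem \ref{main}}

For $u,v\in\mathbb C\setminus\mathbb R$ put $z=E+u/(\kappa n)$ and $z'=E+v/(\kappa n)$. In this section $G=(H-z)^{-1}$, $G'=(H-z')^{-1}$ and $Kq=\diag(GqG')$. Define
\begin{gather*}
s_n(u)=\frac{m_n(z)+E/2}\kappa=\sum_l\frac1{\nu_l-u}+\frac E{2\kappa},\\
\mathcal D(u,v)=\frac{s_n(u)-s_n(v)}{u-v}=\frac{\Tr GG'}{\kappa^2n^2},\qquad
J(u,v)=\frac{\operatorname{trace}(SK)}{4\kappa^2n}.
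\end{gather*}
The last trace is taken on the $4n$-dimensional space of fields. The Hilbert--Schmidt norms on this space satisfy
\begin{equation}\label{HS}
\|S\|_{\rm HS}\le2,\qquad\|K\|_{\rm HS}^2\le C\sum_{j,k}|G_{jk}|^2|G'_{kj}|^2 .
\end{equation}
By Lemma \ref{entry}, the functions $s_n,\mathcal D,J$ are $O_*(1)$, locally uniformly in $u,v$. For holomorphic functions with this property, pointwise convergence to zero in probability implies locally uniform convergence to zero in every $L^p$, together with all derivatives. We denote such errors by $o(1)$.

\subsection{The loop equations}

\textbf{Step 1: Integration by parts.} Let $f=\prod_{i=1}^ps_n(u_i)$ with $p\ge0$, and let $f_i$ be the same product without its $i$th factor. We show that
\begin{equation}\label{loop}
\E\Big[\big(s_n(u)^2+1-s_n'(u)+2J(u,u)\big)f+2\sum_{i=1}^p\partial_vJ(u,u_i)f_i\Big]=O(n^{-1/2}).
\end{equation}
Every $2\times2$ matrix $a$ satisfies $\sum_\alpha\be_\alpha^*a\be_\alpha=4\tau(a)$. With \eqref{dual}, this gives for any quaternion $h$
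\[
4\tau(hG_{kj})\tau(hG'_{kj})=4\tau(hG_{kj})\tau(G'_{jk}h^*)=\sum_{\alpha=0}^3\tau\big((h^*\be_\alpha h)^*\,G_{kj}\be_\alpha G'_{jk}\big).
\]
Compute $\operatorname{trace}(SK)$ in the orthonormal basis of fields equal to $\sqrt n\,\be_\alpha$ at one index and zero elsewhere. We get
\[
\frac1n\sum_{j\ne k}\Et\,\tau(\tilde h_{jk}G_{kj})\tau(\tilde h_{jk}G'_{kj})=\kappa^2J(u,v)+O_*(n^{-1}).
\]
We also have $\tau(a^2)=2\tau(a)^2-\tau(aa^\sharp)$ and $\tau(\tilde h_{kj}G_{jk})=\tau(\tilde h_{jk}G_{kj})$. Therefore
\begin{align*}
n^{-1}\Et\Tr\Ht G\Ht G&=m_n^2+\kappa^2\big(2J(u,u)-s_n'(u)\big)+O_*(n^{-1}),\\
n^{-1}\Et(\Tr\Ht G)(\Tr\Ht G')&=2\kappa^2J(u,v)+O_*(n^{-1}).
\end{align*}
Multiply the identity $1+zm_n=n^{-1}\Tr HG$ by $f$, and apply Lemma \ref{ibp}(1) with $\Psi[V]=n^{-1}(\Tr VG)f$. All derivatives of the blocks of $G$ and of $f$ that occur are $O_*(1)$, so the remainder is $O(n^{-1/2})$. Since
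\[
Ds_n(v)[\Ht]=-\partial_v\Tr\Ht G',\qquad1+zm_n+m_n^2=\kappa^2(s_n(u)^2+1)+O_*(n^{-1}),
\]
we obtain \eqref{loop}.

\medskip
\textbf{Step 2: The fields with $n\ga_\mu\to\infty$.} Pass to a subsequence along which $n\ga_\mu\to\Lambda_\mu\in[0,\infty]$ for $\mu=1,2,3$. Let $k\le3$ be the number of finite limits. By \eqref{modes}, $n\ga_{k+1}\to\infty$.

Write $H=\sum_l\lambda_l\Pi_l$, where the $\Pi_l$ are the projections onto orthonormal quaternion eigenvectors. The numbers $\varpi^\mu_{ll'}=\Tr\phi_\mu^*\Pi_l\phi_\mu\Pi_{l'}$ are nonnegative and symmetric in $l,l'$. In an eigenbasis of $S$,
\[
4J=\mathcal D+\sum_\mu r_\mu\mathcal D_\mu,\qquad
\mathcal D_\mu(u,v)=\frac{\la\phi_\mu,K\phi_\mu\ra}{\kappa^2n}=\sum_{l,l'}\frac{\varpi^\mu_{ll'}}{(\nu_l-u)(\nu_{l'}-v)} .
\]
We claim that
\begin{equation}\label{heavy}
\sum_{\mu>k}r_\mu\mathcal D_\mu=o(1).
\end{equation}
Put $Z_\mu=\sum_{l,l'}\varpi^\mu_{ll'}(1+\nu_l^2)^{-1}(1+\nu_{l'}^2)^{-1}$. Since $\sum_\mu\varpi^\mu_{ll'}=3n\sum_j(\Pi_l)_{jj}(\Pi_{l'})_{jj}$, we have, with $G$ taken at $u=i$,
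\[
\sum_\mu Z_\mu=\frac3{\kappa^2n}\sum_j(\Im G_{jj})^2=O_*(1).
\]
Suppose $\mu>k$ and $|r_\mu|\ge r_0$. The part of $Z_\mu$ with $|\nu_l|,|\nu_{l'}|\le\kappa N$ is at most four times the quantity estimated in Lemma \ref{tool}(a). Since $\sum_{l'}\varpi^\mu_{ll'}\le r_0^{-2}$, the rest is at most
\[
4r_0^{-2}\sum_l(\nu_l^2+\kappa^2N^2)^{-1}=O_*(1/N).
\]
As $N$ is arbitrary, $Z_\mu\to0$ in probability.

Now fix a large $L$. In the sum \eqref{heavy}, subtract from $G$ the resolvent at $u+iL\operatorname{sgn}\Im u$, and do the same for $G'$. By \eqref{HS} and Lemma \ref{entry}, the sum changes by $O_*(L^{-1/2})$. The function that replaces $(\nu-u)^{-1}$ is at most $C_L(1+\nu^2)^{-1}$ in absolute value. Hence
\[
\Big|\sum_{\mu>k}r_\mu\mathcal D_\mu\Big|\le O_*(L^{-1/2})+C_Lr_0\,O_*(1)+C_L\sum_{\mu>k,\ |r_\mu|\ge r_0}Z_\mu .
\]
The last sum has at most $3r_0^{-2}$ terms. Letting $n\to\infty$, then $r_0\to0$, then $L\to\infty$ proves \eqref{heavy}.

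\medskip
\textbf{Step 3: The remaining fields.} For $\mu\le k$ we have $r_\mu\to1$. The numbers $|(\phi_\mu)_j|^2$ have average $1$ and are at most $r_\mu^{-2}$, so their average distance from $1$ tends to zero. Since $(GG')_{jj}=O_*(n)$, it follows that $(\kappa n)^{-2}\Tr\phi_\mu^*GG'\phi_\mu=\mathcal D+o(1)$. Thus
\begin{equation}\label{J}
J=\frac{1+k}4\,\mathcal D-\frac14\sum_{\mu\le k}\Delta_\mu+o(1),
\end{equation}
where
\[
\Delta_\mu(u,v)=\frac{\Tr[G,\phi_\mu][G',\phi_\mu]}{2\kappa^2n^2}
=\frac12\sum_{l,l'}\frac{\varpi^\mu_{ll'}(\nu_l-\nu_{l'})^2}{(\nu_l-u)(\nu_{l'}-u)(\nu_l-v)(\nu_{l'}-v)} .
\]
In the notation of Lemma \ref{tool}(b) with $N=y/\kappa$, where now $y\ge1$ is a real number,
\begin{equation}\label{Delta}
\Delta_\mu(iy,\pm iy)=(\Im m)^2y^{-2}g^\pm,\qquad\Im m\to\kappa .
\end{equation}

\subsection{Sufficiency}

Each of the three conditions of the theorem says that $k=4/\beta-1$ and that $\Lambda_\mu=0$ for $\mu\le k$. For such $\mu$ and $y\ge1$ we have
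\[
|\Delta_\mu(u,v)|\le C_{u,v}\,\Delta_\mu(i,-i)\le C_{u,v}\,y^4\Delta_\mu(iy,-iy).
\]
Given $\epsilon>0$ and $y$, apply Lemma \ref{tool}(b) with $b$ small enough. By \eqref{Delta},
\[
\limsup_n\PP(\Delta_\mu(i,-i)>\epsilon)\le C/y .
\]
Since $y$ is arbitrary, $\Delta_\mu=o(1)$. Now \eqref{J} reads $J=\mathcal D/\beta+o(1)$, and \eqref{loop} becomes \eqref{BHloop}. By Lemma \ref{BH}, $\Xi_n\to\Sine_\beta$.

\subsection{Necessity}

Suppose that $\Xi_n\to\Sine_\beta$ with $\beta\in\{1,2,4\}$. It suffices to show that, along any subsequence as in Step 2, $k=4/\beta-1$ and $\Lambda_\mu=0$ for $\mu\le k$.

We first check that $s_n$ satisfies \eqref{BHloop}. Lemma \ref{aver} and Cauchy's formula give, for $y\ge1$,
\begin{equation}\label{sn}
s_n(iy)=i+O_*(y^{-1})+o(1),\qquad s_n'(iy)=O_*(y^{-2})+o(1).
\end{equation}
The functions $s_n$ are tight for locally uniform convergence. Any limit $s$ maps the upper half-plane into its closure, and its representing measure $\Xi$ is the limit of $\Xi_n$; see \cite[Lemma 2.1]{BH}. By \eqref{sn}, $s$ has no linear term and
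\[
s(u)=i+\lim_{y\to\infty}\int\Big(\frac1{x-u}-\frac1{x-iy}\Big)\Xi(dx)\qquad\text{in probability.}
\]
So the law of $s$ is determined by that of $\Sine_\beta$. It is therefore the same as for the Gaussian ensemble of index $\beta$. That ensemble satisfies the corresponding condition of the theorem, and hence \eqref{BHloop} by Section 3.2. By uniform integrability, \eqref{BHloop} holds for our $s_n$ as well.

Put $W=J-\mathcal D/\beta$ and $c_0=(1+k)/4-1/\beta$. Subtracting \eqref{BHloop} from \eqref{loop}, for $p=0$ and $p=1$, gives
\begin{equation}\label{W}
\E\,\partial_vW(u,v)=-\E\big[W(u,u)(s_n(v)+i)\big]+o(1).
\end{equation}
The crude bound $|g^\pm|=O_*(N)$ and Lemma \ref{tool}(b) show that $g^+$ and $g^--\Lambda_\mu$ have $L^2$ norms at most $CN^{-1/8}+o(1)$. Therefore \eqref{J}--\eqref{sn} yield
\begin{align}
\big(\E|W(iy,iy)|^2\big)^{1/2}&\le C(|c_0|y^{-2}+y^{-17/8})+o(1),\label{W1}\\
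\E W(iy,-iy)&=\frac{c_0}y-\frac{\kappa^2}{4y^2}\sum_{\mu\le k}\Lambda_\mu+O(|c_0|y^{-2}+y^{-17/8})+o(1).\label{W2}
\end{align}
The function $W$ is symmetric and commutes with complex conjugation. Hence \eqref{sn}--\eqref{W1} give
\[
\Big|\frac d{dy}\E W(iy,-iy)\Big|\le2|\E\,\partial_vW(iy,-iy)|\le C(|c_0|y^{-3}+y^{-25/8})+o(1).
\]
Integrate over $[y,2y]$, compare with \eqref{W2}, and let $n\to\infty$. For all $y\ge1$ we obtain
\[
\frac{c_0}{2y}-\frac{3\kappa^2}{16y^2}\sum_{\mu\le k}\Lambda_\mu=O(|c_0|y^{-2}+y^{-17/8}).
\]
Letting $y\to\infty$ gives first $c_0=0$ and then $\sum_{\mu\le k}\Lambda_\mu=0$. The proof of Theorem \ref{main} is complete. \qed

\subsection{Proof of Corollary \ref{cor}}

In case (1), label the imaginary units so that $\be_\alpha$ carries the variance $v_\alpha$. Then $\E x_{jk}\be_1x_{jk}^*=(1-2v_2-2v_3)\be_1$, and similarly for $\be_2,\be_3$. On constant pure fields, $I-S$ has the eigenvalues $2(1-1/n)(v_\alpha+v_{\alpha'})$ with $\alpha<\alpha'$. Its other eigenvalues are $1+O(1/n)$. So $\ga_1\asymp v_2$ and $\ga_2\asymp\ga_3\asymp v_1$.

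In case (2), identify $i$ with $\be_1$. On fields that are real multiples of $\be_1$, the operator $S$ is the average. For complex $x,c$ we have $x(c\be_2)x^*=x^2c\,\be_2$, so on the fields $(c_j\be_2)_j$ the operator $S$ acts as $\Sigma/n$. Hence $\ga_1=0$ and $\ga_2=\ga_3=1-\lambda_{\max}(\Sigma)/n$. In both cases the claim follows from Theorem \ref{main}. \qed

\section{Appendix}

The first three lemmas adapt known techniques to the present model. For local laws without logarithmic losses see \cite{CMS}; for approximate integration by parts see \cite{KKP}; and for its use in moment estimates see \cite{LS,HKR}. We assume (i)--(iii), fix $c>0$, and let
\[
0\le t\le1,\qquad|z|\le1/c,\qquad\eta=\Im z\ge c/n,\qquad|z^2-4t|\ge c .
\]
Put $H_t=\sqrt t\,H$, $G=(H_t-z)^{-1}$ and $M=n\eta$. Let $m_t$ solve $1+zm_t+tm_t^2=0$ with $\Im m_t>0$. Then $|m_t|\le C$, and
\begin{equation}\label{P}
P:=1+zm_n+tm_n^2=(m_n-m_t)(z+2tm_t)+t(m_n-m_t)^2,
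\end{equation}
with $|z+2tm_t|^2=|z^2-4t|\ge c$. The points $z_t$ of Section 2 lie in this domain because $z_t^2-4t=(m^{-1}-tm)^2$. At these points $m_t=m$ and $\partial_zm_t=1/\si_+$.

\begin{lemma}\label{entry}
We have $G_{jk}-\delta_{jk}m_t=O_*(M^{-1/2})$.
\end{lemma}

\begin{proof}
Let $G^{(j)}$ be the resolvent of $H_t$ with the $j$th quaternion row and column removed. Since $G_{jj}$ is scalar, Schur's formula gives
\[
\frac1{G_{jj}}=\sqrt t\,h_{jj}-z-t\sum_{k,l\ne j}\tau\big(h_{jk}G^{(j)}_{kl}h_{lj}\big)=:-z-tm_n+Z_j .
\]
Given $G^{(j)}$, the sum has mean $n^{-1}\Tr G^{(j)}$, which is $m_n+O(1/M)$ by interlacing. By Burkholder's inequality its fluctuation is $O_*(n^{-1}\|G^{(j)}\|_2)$. Thus
\[
Z_j=O_*\big(\sqrt{(1+\Im m_n)/M}\big),\qquad P=\frac1n\sum_jG_{jj}Z_j .
\]

Fix a small $\epsilon>0$. Take points $z^{(0)},\dots,z^{(L)}=z$ on a vertical line, with heights $\eta_l=(1-\epsilon)^l\eta_0$ and $2/\epsilon\le\eta_0\le4/\epsilon$. Put $M_l=n\eta_l$. Let $\Omega_l$ be the event that $|m_n-m_t|\le\epsilon$ at $z^{(i)}$ for all $i<l$; at $z^{(0)}$ this always holds. Since $|\partial_zm_n|\le\Im m_n/\eta$, and likewise for $m_t$, on $\Omega_l$ we have $|m_n-m_t|\le C\epsilon$ at $z^{(l)}$, with $C$ independent of $\epsilon$.

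Hence there is $c'>0$ such that, on $\Omega_l$ and for $i\le l$, the bound $|Z_j(z^{(i)})|\le c'$ implies $|G_{jj}(z^{(i)})|\le C$. The probability that $\Omega_l$ holds and this bound on $Z_j(z^{(i)})$ fails is at most $C_pM_i^{-p}$. The function $\eta|G_{jj}|$ is nondecreasing in $\eta$. So if $i$ is the first index of failure, then $|G_{jj}(z^{(l)})|\le CM_i$. Summing over $i$ gives
\[
\mathbf 1_{\Omega_l}G_{jj}(z^{(l)})=O_*(1).
\]
By \eqref{P}, on $\Omega_l$ we then have $m_n-m_t=O_*(M_l^{-1/2})$ at $z^{(l)}$. Consequently $\PP(\Omega_l\setminus\Omega_{l+1})\le C_pM_l^{-p}$. On $\Omega_l\setminus\Omega_{l+1}$ we use $|G_{jj}(z)|\le CM_l|G_{jj}(z^{(l)})|$. Summing over $l$ gives, at $z$,
\[
G_{jj}=O_*(1),\qquad m_n-m_t=O_*(M^{-1/2}).
\]
The diagonal estimate now follows from $G_{jj}-m_t=G_{jj}m_t(t(m_n-m_t)-Z_j)$. For $j\ne k$,
\[
G_{jk}=-\sqrt t\,G_{jj}\sum_{l\ne j}h_{jl}G^{(j)}_{lk}=O_*\Big(\sqrt{\Im G^{(j)}_{kk}/M}\Big).
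\]
The minor is a matrix of the same kind, with $t$ replaced by $t(n-1)/n$. So $G^{(j)}_{kk}=O_*(1)$, which finishes the proof.
\end{proof}

Let $X^{jk}$ and $\widetilde X^{jk}$ be obtained from $\sqrt nH$ and $\sqrt n\Ht$ by keeping only the entries $(j,k)$ and $(k,j)$. Below, the directions $V_i$ range over these two matrices. The matrix $A'$ ranges over those obtained from $H_t$ by multiplying the entries $(j,k)$ and $(k,j)$ by a number in $[0,1]$.

\begin{lemma}\label{ibp}
{\rm(1)} Let $\Psi(A)[V]$ be smooth in $A$, with bounded derivatives, and linear in $V$. Then
\begin{gather*}
\E\Psi(H_t)[H]=\sqrt t\,\E D\Psi(H_t)[\Ht,\Ht]+O(t\rho_t),\\
\rho_t=n^{-3/2}\sum_{j\le k}\E\sup|D^2\Psi(A')[V_1,V_2,V_3]| .
\end{gather*}
{\rm(2)} Let $f=\eta^\ell\Tr\psi_1G^\pm\cdots\psi_\ell G^\pm$, where $\ell\le2$ and the $\psi_i$ are bounded deterministic fields. The derivatives of $f$ at $A'$ of orders $1,2,3$ in the directions $V_i$ are bounded by a variable $\zeta_{jk}=O_*(1)$ that does not depend on the $\psi_i$. Those of odd order are bounded by $\zeta_{jk}\zeta'_{jk}$, where $n^{-2}\sum_{j,k}\E(\zeta'_{jk})^2\le C/M$.
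\end{lemma}

\begin{proof}
For (1), write $H=n^{-1/2}\sum_{j\le k}X^{jk}$. In each term, apply Taylor's formula to both sides around the matrix whose $(j,k)$ entry is zero. That matrix is independent of $x_{jk}$.

For (2), call $\mathcal A=\eta^{i-1}G^\pm\psi G^\pm\cdots\psi'G^\pm$, with $i\ge1$ resolvents, a chain. By the Cauchy--Schwarz inequality and $GG^*=\Im G/\eta$,
\[
|\mathcal A_{jk}|\le C(|G_{jk}|+|G_{jj}|+|G_{kk}|),\qquad n^{-2}\|\mathcal A\|_2^2=O_*(1/M).
\]
A derivative of $f$ of order $i$ is a finite sum of traces of products in which $i$ blocks of chains, with indices in $\{j,k\}$, alternate with $i$ entries of the directions. If $j\ne k$, each such entry switches the index. So for odd $i$ one of the blocks is off-diagonal. For $j=k$ take $\zeta'_{jj}=1$. This proves (2) at $H_t$.

By Lemma \ref{entry}, outside an event of probability $O(n^{-p})$ for every $p$, the resolvent of $A'$ is $G+GVG$, with $V$ supported on the indices $\{j,k\}$ and of norm at most $C|h_{jk}|$. On the exceptional event we use $\|G\|_{\rm op}\le Cn$. Hence passing to $A'$ changes each of the blocks above by $O_*(n^{-1/2})$, and (2) follows.
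\end{proof}

\begin{lemma}\label{aver}
We have $m_n-m_t=O_*(M^{-1})$.
\end{lemma}

\begin{proof}
We have $P=n^{-1}\Tr H_tG+tm_n^2$. Apply Lemma \ref{ibp}(1) with $\Psi[V]=n^{-1}(\Tr VG)P^{p-1}(P^*)^p$, where $P^*$ is the complex conjugate. Differentiating $G$ cancels $tm_n^2$ and leaves $tn^{-1}\Tr R[G]G=O_*(M^{-1})$. Differentiating $P$ or $P^*$ produces a factor $O_*(n^{-3}\|G\|_2\|G^2\|_2)=O_*(M^{-2})$.

Consider the remainder, with $j\ne k$. By Lemma \ref{entry}, Cauchy's formula and the parity argument above, $\Tr VG$ and its second derivative are $O_*(M^{-1/2})$, and its first derivative is $O_*(1)$. In the same way $DP=O_*(M^{-3/2})$ and $D^2P=O_*(M^{-1})$. These bounds hold at $A'$, where $P$ differs from its value at $H_t$ by $O_*(M^{-1})$. The total prefactor of these terms is $n^{-1/2}\le CM^{-1/2}$. For $j=k$ the total prefactor is $n^{-3/2}$, and the derivatives of $P$ are $O_*(M^{-1})$. By H\"older's inequality,
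\[
\E|P|^{2p}\le C_p\sum_{i=1}^{2p}M^{-i}\big(\E|P|^{2p}\big)^{1-i/(2p)} .
\]
So $P=O_*(M^{-1})$. Now use \eqref{P} and Lemma \ref{entry}.
\end{proof}

\begin{lemma}[Special case of Theorem 1.9 in \cite{BH}]\label{BH}
Let $\beta>0$ be rational. Let $s_n$ be a real constant plus the Stieltjes transform of a random configuration $\Xi_n$ of $n$ real points. Suppose that for every $p\ge0$, locally uniformly in $u,u_1,\dots,u_p\in\mathbb C\setminus\mathbb R$,
\begin{multline}\label{BHloop}
\E\Big[\Big(s_n(u)^2+1+\frac{2-\beta}\beta s_n'(u)\Big)\prod_{i=1}^ps_n(u_i)\\
+\frac2\beta\sum_{i=1}^p\partial_{u_i}\frac{s_n(u)-s_n(u_i)}{u-u_i}\prod_{i'\ne i}s_n(u_{i'})\Big]\to0 .
\end{multline}
Then $\Xi_n$ converges in distribution, in the vague topology, to the $\Sine_\beta$ process of intensity $1/\pi$.
\end{lemma}

\end{document}
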